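# Consistent estimability of distortion risk measures and the limits of almost sure convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which distortion risk measures can be estimated consistently from i.i.d. data, by any method. For a right-continuous distortion function $g$ without a jump at $1$, a consistent estimate on the whole domain of the risk measure exists if and only if $g(u)\le Cg(u-)$ near $0$ for some constant $C$. In particular, an explicit mixture of Value-at-Risks has no consistent estimate on its domain. We also give the exact criterion under a prescribed bound on the lower tail.

We then consider Lipschitz distribution functions with polynomially bounded tails and a positive derivative at the quantiles where $g$ jumps. If $g$ has finitely many jumps and the tail bound makes the risk finite, we determine the best exponent of almost sure convergence over all estimates. If $g$ has infinitely many jumps, no estimate has any rate on this class. It follows that Zähle's exponent for Hölder continuous distortions cannot be improved in general.

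**Key words and phrases.** Distortion risk measure, Value-at-Risk, nonexistence of consistent estimates, non-unique quantiles, individual lower bound

**MSC subject classification.** 62G05, 62G20, 91G70

## 1 Introduction

An insurer who prices a claim by a risk measure has to estimate the price from past claims. A minimal requirement is that the estimate converges to the true price whenever that price is finite. For the net premium, the strong law of large numbers provides such an estimate. We show that for some distortion risk measures none exists, and we identify these risk measures.

By a *distortion function* we mean a nondecreasing right-continuous $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1-)=g(1)=1$. Its set of discontinuities is denoted by $D$. For a distribution function (df) $F$, let $F^\leftarrow(u):=\inf\{t:F(t)\ge u\}$ and $F^\rightarrow(u):=\inf\{t:F(t)>u\}$. The associated risk measure is

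$$\rho_g(F):=\int_{-\infty}^0 g(F(t))\,dt-\int_0^\infty\big(1-g(F(t))\big)\,dt=-\int_{(0,1)}F^\leftarrow(u)\,dg(u).\tag{1}$$

Its domain $\mathbb F_g$ consists of the df for which both $dt$-integrals are finite. The choice $g=\mathbb 1_{[\alpha,1]}$ gives $\mathrm{VaR}_\alpha(F):=-F^\leftarrow(\alpha)$.

Let $\hat F_n$ be the empirical df of an i.i.d. sample from $F$. Zähle [16, Theorem 3.4] proved that $\rho_g(\hat F_n)$ is strongly consistent under a tail condition and a uniqueness condition:

- **(T)** $g(u)+1-g(1-u)=O(u^\beta)$ as $u\downarrow0$, and $F(-t)+1-F(t)=O(t^{-\gamma})$ as $t\to\infty$, where $\beta,\gamma>0$ and $\beta\gamma>1$.
- **(U)** $F^\leftarrow(d)=F^\rightarrow(d)$ for every $d\in D$.

If $g$ is Hölder-$\beta$-continuous with $\beta\le1$, he obtained the almost sure rate $n^{-r}$ for every

$$r<\min\{\beta/2,\ \beta-1/\gamma\}.\tag{2}$$

He also allowed finitely many jumps, provided $F$ has a positive derivative at the corresponding quantiles. In [16, Remark 3.6] he left open whether the rate can be improved for $\beta<1$.

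We determine how far these results extend when arbitrary estimates are admitted. Either of (T) and (U) can be removed by modifying $\hat F_n$, but in general they cannot both be removed. For example, consider

$$\sum_{k\ge1}2^{-k}\,\mathrm{VaR}_{2^{-k}}\qquad\text{and}\qquad\sum_{k\ge1}\frac{k}{(k+1)!}\,\mathrm{VaR}_{2^{-k}}.\tag{3}$$

The first risk measure has a strongly consistent estimate on its domain. The second gives far less weight to extreme quantiles, yet on its domain it has no consistent estimate, even in probability. Theorem 2.2 gives the exact criterion. As for rates, we show that the finiteness of $D$ is necessary in the setting of [16]. For finite $D$, and tail classes on which $\rho_g$ is finite, we compute the optimal exponent. For suitable Hölder-$\beta$-continuous $g$ it equals the right-hand side of (2).

Earlier consistency results mostly concern the empirical plug-in estimate. They include the strong laws for $L$-statistics in [14, 15], the result of [11] for law-invariant convex risk measures on Orlicz hearts, and the further strong laws and rates in [17]. Feldman and Tucker [8] showed that a sample quantile diverges when (U) fails, and constructed a modified estimate which is consistent. The second example in (3) shows that such a repair can be impossible for countable mixtures of quantiles. Abstract topological criteria for the existence of consistent procedures go back to [12] and [5]. Our obstruction is of that topological kind, but we know of no earlier example or characterization among distortion risk measures.

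Several lower bounds at a fixed sample size are known. See [9] for the order $n^{-\beta/2}$ with Hölder weight functions, [4] for slow convergence of plug-in estimates, [3] for the Expected Shortfall, and [10] for uniform consistency over bounded distributions. A bound in which the unfavorable distribution changes with $n$ does not limit the almost sure rate at a fixed $F$. Each of our lower bounds holds at one fixed $F$, which may depend on the estimate. The idea of accumulating perturbations into a single distribution is classical, cf. [2, 6]. So is the description of rates by a Hellinger-type modulus of continuity, cf. [7].

Section 2 contains the results on consistency, and Section 3 those on rates. The main theorems are proved in Section 4. Appendix A states the two known bounds for the empirical df that we use.

## 2 Existence of consistent estimates

Under $\mathbb P_F$, the observations $X_1,X_2,\dots$ are i.i.d. with df $F$. An *estimate* is a sequence of real-valued Borel functions $T_n=T_n(X_1,\dots,X_n)$. It is weakly (strongly) consistent at $F$ if $T_n\to\rho_g(F)$ in $\mathbb P_F$-probability ($\mathbb P_F$-almost surely).

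Let $\mathbb S$ be the class of df with $F(0)=1$ which have a bounded $C^\infty$ density with bounded derivatives. Let $\mathbb S_c$ be the subclass with compact support. We set $\delta_n:=\sqrt{(\log n)/n}$. By Theorem A.1 and the Borel–Cantelli lemma, almost surely

$$\|\hat F_n-F\|_\infty\le\delta_n\quad\text{for all large }n.\tag{4}$$

Condition (T) is easily removed by making the tails of $\hat F_n$ slightly lighter. Define

$$F_n^-(t):=\max\{\hat F_n(t)-\delta_n,0\}\quad(t<0),\qquad F_n^-(t):=\min\{\hat F_n(t)+\delta_n,1\}\quad(t\ge0).$$

**Proposition 2.1** *For every distortion function $g$, the estimate $\rho_g(F_n^-)$ is strongly consistent at every $F\in\mathbb F_g$ satisfying (U).*

**Proof** By (U), we have $F(t)\in D$ for at most countably many $t$. At all other $t$, (4) gives $g(F_n^-(t))\to g(F(t))$. For large $n$ we have $F_n^-\le F$ on $(-\infty,0)$ and $F_n^-\ge F$ on $[0,\infty)$. Dominated convergence therefore applies to both $dt$-integrals in (1). $\square$

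To remove (U) one has to approach $F$ from above, since $g$ is only right-continuous. For cut-offs $L_n\to\infty$, define

$$F_n^+(t):=\min\{\hat F_n(t)+\delta_n,1\}\,\mathbb 1_{[-L_n,\infty)}(t).$$

In the lower tail, the two modifications point in opposite directions. The next theorem says when the two requirements can be reconciled.

An *envelope* is a continuous nonincreasing function $b:[0,\infty)\to(0,1]$. We set

$$\mathbb F_{g,b}:=\{F\in\mathbb F_g:\ \text{there is }K\ge1\text{ with }F(-t)\le b(t/K)\text{ for all }t\ge K\}.$$

For $b\equiv1$ this is all of $\mathbb F_g$. For $b(t)=(1+t)^{-\gamma}$ the restriction means $F(-t)=O(t^{-\gamma})$. For $C\ge2$ we define the set of steep jumps of $g$, and the part of $g$ they account for, by

$$S_C:=\{u\in(0,1/C]:g(u)>Cg(u-)\},\qquad g_C(v):=\sup\{g(u):u\in S_C,\ u\le v\}.$$

Here $v\ge0$ and $\sup\emptyset:=0$.

**Theorem 2.2 (Criterion)** *For a distortion function $g$ and an envelope $b$, the following are equivalent.*

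- *(i) $\int_0^\infty g_C(b(t))\,dt<\infty$ for some $C\ge2$.*
- *(ii) There are deterministic $L_n\to\infty$ such that $\rho_g(F_n^+)$ is strongly consistent at every $F\in\mathbb F_{g,b}$.*
- *(iii) Some estimate is weakly consistent at every $F\in\mathbb F_{g,b}\cap\mathbb S$.*

The implication (iii)$\Rightarrow$(i) holds in a stronger form. If (i) fails, an estimate which avoids gross underestimation for bounded claims must be unbounded for some claim of finite risk.

**Theorem 2.3 (Divergence)** *Suppose that*

- *(a) condition (i) of Theorem 2.2 fails,*
- *(b) $(T_n)$ is an estimate, and there is $M\ge0$ with $\limsup_n\mathbb P_F[T_n\ge\rho_g(F)-M]=1$ for every $F\in\mathbb S_c$.*

*Then there are $F\in\mathbb F_{g,b}\cap\mathbb S$, satisfying (U) and $0\le\rho_g(F)\le2$, and integers $n_k\uparrow\infty$ such that $T_{n_k}\to\infty$ $\mathbb P_F$-almost surely.*

These theorems are proved in Sections 4.1 and 4.2. For $b\equiv1$, condition (i) says that some $S_C$ is empty. This gives the following.

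**Corollary 2.4** *A weakly consistent estimate of $\rho_g$ on all of $\mathbb F_g$ exists if and only if there is $C$ with $g(u)\le Cg(u-)$ for all sufficiently small $u>0$. In that case a strongly consistent one exists.*

**Example 2.5** Let $1>\alpha_1>\alpha_2>\dots\downarrow0$, and let $w_k>0$ have sum $1$. The distortion $g=\sum_kw_k\mathbb 1_{[\alpha_k,1]}$ gives $\rho_g=\sum_kw_k\mathrm{VaR}_{\alpha_k}$. By Corollary 2.4, this risk measure is consistently estimable on its domain if and only if

$$\sup_k\frac{w_k}{\sum_{j>k}w_j}<\infty.$$

The quotient equals $1$ for $w_k=2^{-k}$, and $k$ for $w_k=k/(k+1)!$. This proves the claims about (3).

Light tails do not remove the obstruction. Let $b$ be any envelope which decreases strictly to $0$, and take $w_k=k/(k+1)!$ and $\alpha_k=b(k!)$. Then $g(\alpha_k)=1/k!$, and each $S_C$ contains $\alpha_k$ for all large $k$. For these $k$,

$$\int_{(k-1)!}^{k!}g_C(b(t))\,dt\ge1-1/k.$$

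Hence no estimate is consistent on $\mathbb F_{g,b}$.

In particular, take $b(t)=(1+t)^{-1/\beta}$. Then $g(u)\le2u^\beta$, and $g=1$ near $1$, so this example lies on the boundary $\beta\gamma=1$ of (T). On the other hand, (T) always implies condition (i) for $b(t)=(1+t)^{-\gamma}$, because $g_C\le g$. Thus (U) can be removed when $\beta\gamma>1$, and in general not when $\beta\gamma=1$. $\diamond$

The plug-in method uses one estimate of the df for many risk measures. This meets a second obstruction, even if each of the risk measures is estimable. By a *df estimate* we mean a sequence of df $F_n$ such that every $F_n(t)$ is a Borel function of $X_1,\dots,X_n$.

**Theorem 2.6 (No universal plug-in estimate)** *Let $b$ be an envelope. Let $(F_n)$ be a df estimate such that $\mathrm{VaR}_\alpha(F_n)\to\mathrm{VaR}_\alpha(F)$ in $\mathbb P_F$-probability for all $F\in\mathbb S_c$ and all $\alpha\in\{2^{-j}:j\ge1\}$.*

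*Then there are a continuous distortion function $g$, a df $F\in\mathbb F_{g,b}\cap\mathbb S$ and integers $n_k\uparrow\infty$ such that $\rho_g(F_{n_k})\to\infty$ $\mathbb P_F$-almost surely.*

The proof is in Section 4.3. The function $g$ constructed there equals $1$ on $[1/2,1]$, so (1) defines $\rho_g(F_n)$ in $(-\infty,\infty]$.

**Remark 2.7** Each of the two families in Theorem 2.6 has a universal df estimate of its own. By Proposition 2.1, $F_n^-$ works on $\mathbb F_g$ for all continuous $g$. The proof in Section 4.1 shows that $F_n^+$ with $L_n=\log n$ works on $\mathbb F_g$ for all $g$ which are Hölder continuous near $0$. This includes every Value-at-Risk. $\diamond$

**Remark 2.8** In the censoring model of [16, Section 3.2], one observes copies of $\tilde X\le0$ with df $\tilde F$. The claim, with df $F$, is $\tilde X$ divided by an independent factor of known law. Suppose this factor lies in $[c,1]$ for some $c>0$. Then $\rho_g(\tilde F)\le\rho_g(F)\le\rho_g(\tilde F)/c$, and $\tilde F\in\mathbb F_{g,b}$ implies $F\in\mathbb F_{g,b}$. A consistent estimate of $\rho_g(F)$ would thus satisfy assumption (b) of Theorem 2.3 with respect to $\tilde F$. Hence, if (i) fails, no estimate is consistent on $\mathbb F_{g,b}$ in this model either. $\diamond$

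**Remark 2.9** The asymmetry between the two tails comes from the right-continuity of $g$. The left-continuous version of $g$ gives the functional $-\int F^\rightarrow dg$. Replacing $X$ by $-X$ shows that our results hold for it with the roles of the tails exchanged. $\diamond$

## 3 Best rates of almost sure convergence

Let $m(u):=\min\{u,1-u\}$ and $\gamma\in(0,\infty]$, with $1/\infty:=0$. We denote by $\mathbb G_{g,\gamma}$ the class of df $F$ such that

- $F$ is Lipschitz continuous,
- $|F^\leftarrow|\le Km^{-1/\gamma}$ on $(0,1)$ for some constant $K$,
- $F$ has a positive derivative at $F^\leftarrow(d)$ for every $d\in D$.

For finite $\gamma$, the second condition is the condition on $F$ in (T), and the three conditions are those of [16, Theorem 3.5]. For $\gamma=\infty$, the second condition means compact support. The class is contained in $\mathbb F_g$ whenever

$$I:=\int_{(0,1)}m(u)^{-1/\gamma}\,dg(u)<\infty.\tag{5}$$

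Condition (5) follows from (T), and it always holds for $\gamma=\infty$. Under (5), Proposition 2.1 provides a strongly consistent estimate on $\mathbb G_{g,\gamma}$. However, a rate need not exist.

**Theorem 3.1 (Infinitely many jumps)** *Suppose that $D$ is infinite. For every estimate $(T_n)$ and every positive sequence $a_n\to0$ there is $F\in\mathbb G_{g,\infty}$ with*

$$\limsup_{n\to\infty}\mathbb P_F\big[|T_n-\rho_g(F)|\ge a_n\big]\ge1/8.\tag{6}$$

Now let $D$ be finite, and set $\tau(u):=\operatorname{dist}(u,D)$. Throughout, the distance to the empty set is taken to be $1$. For $r\in[0,1/2]$ consider the condition

$$\sup_{u\in(0,1)\setminus D}\ \ \sup_{0<h\le\tau(u)m(u)/2}\ \frac{\tau(u)\,m(u)^{-1/\gamma}\,\big(g(u+h)-g(u-h)\big)}{\big(h^2/m(u)\big)^r}<\infty.\tag{7}$$

Condition (5) implies

$$g(v)\le Iv^{1/\gamma}\qquad\text{and}\qquad1-g(v)\le I(1-v)^{1/\gamma},\qquad v\in(0,1).\tag{8}$$

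So the numerator in (7) is bounded, and (7) holds for $r=0$. Since $h^2/m(u)\le1$, the numbers $r\in[0,1/2]$ satisfying (7) form an interval. Let $r^*(g,\gamma)$ be its right endpoint.

**Theorem 3.2 (Optimal exponent)** *Suppose that $D$ is finite and that (5) holds.*

- *(i) If $0<r<r^*(g,\gamma)$, then $n^r|\rho_g(\hat F_n)-\rho_g(F)|\to0$ $\mathbb P_F$-almost surely for every $F\in\mathbb G_{g,\gamma}$.*
- *(ii) If $r>r^*(g,\gamma)$, then for every estimate $(T_n)$ there is $F\in\mathbb G_{g,\gamma}$ satisfying (6) with $a_n=n^{-r}$.*

The proofs are in Sections 4.4 and 4.5. Part (i) refines the weighted empirical process argument of [16, 17], and serves to show that the lower bound (ii) is exact. We make no claim about $r=r^*(g,\gamma)$ or about logarithmic factors.

**Example 3.3** Let $\beta\in(0,1]$ and $\gamma>1/\beta$, and put $r:=\min\{\beta/2,\beta-1/\gamma\}$. For $0<h\le m\le1$ we have

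$$h^\beta m^{-1/\gamma}\le(h^2/m)^r\,m^{\beta-r-1/\gamma}\le(h^2/m)^r.$$

Hence $r^*(g,\gamma)\ge r$ for every Hölder-$\beta$-continuous $g$, which recovers (2). Now take

$$g(u)=\tfrac12u^\beta+\tfrac12\max\{2u-1,0\}^\beta.$$

Choosing $u=1/2$ and $h\downarrow0$ in (7) gives $r^*\le\beta/2$. Choosing $h=u/2\downarrow0$ gives $r^*\le\beta-1/\gamma$. So for this $g$ and every $\gamma>1/\beta$, no estimate improves on the exponent in (2). This answers the question of [16, Remark 3.6], and it covers smoothed estimates with arbitrary data-dependent bandwidths.

For $g(u)=u^\beta$, the increment in (7) is of exact order $hu^{\beta-1}$, which gives $r^*=\min\{1/2,\beta-1/\gamma\}$. This exponent was obtained for the plug-in estimate under Pareto tails in [17, Example 3.5]. On $\mathbb G_{g,\gamma}$ it is therefore optimal among all estimates. $\diamond$

## 4 Proofs of the main theorems

We write $d_{TV}$ for the total variation distance, normalized as a supremum over events. Passing to samples of size $n$ multiplies it by at most $n$.

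### 4.1 Proof of Theorem 2.2

Clearly (ii) implies (iii). Since $\mathbb S_c\subset\mathbb F_{g,b}$, Theorem 2.3 shows that (iii) implies (i). For the remaining implication we use a lemma.

**Lemma 4.1** *Let $C\ge2$. If $g(v)>0$, then $S_C\cap[v,1]$ is finite. Moreover, $g_C$ is right-continuous, and*

$$\omega(\delta):=\sup\big\{g(v)-Cg(u)-g_C(v):\ 0\le u\le v\le\min\{u+\delta,1/C\}\big\}\longrightarrow0\qquad(\delta\downarrow0).$$

**Proof** At each point of $S_C\cap[v,1]$, the jump of $g$ exceeds $g(v)/2$. This gives the first claim, and shows that $g_C$ is constant on a right neighborhood of $v$ if $g(v)>0$. If $g(v)=0$, then $g_C(v+)\le g(v+)=0$.

Taking $u=v=0$ shows that $\omega\ge0$. Suppose that $\omega(\delta)\not\to0$. Then there are $\varepsilon>0$ and $u_j\le v_j\le1/C$, with a common limit $w$, such that

$$g(v_j)>Cg(u_j)+g_C(v_j)+\varepsilon.$$

In particular $g(v_j)-g(u_j)>\varepsilon$. Since $g$ is càdlàg, this forces $u_j<w\le v_j$ for large $j$. In the limit we get $g(w)\ge Cg(w-)+\varepsilon$, so $w\in S_C$. But then $g_C(v_j)\ge g(w)$, and the same inequality gives $g(w)\ge g(w)+\varepsilon$, a contradiction. $\square$

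Assume (i), and fix the constant $C$. Set

$$\kappa(L,\delta):=L\,\omega(\delta)+\int_0^L\big(g_C(b(t)+\delta)-g_C(b(t))\big)\,dt.$$

By Lemma 4.1 and bounded convergence, $\kappa(L,\delta)\to0$ as $\delta\downarrow0$ for each $L$. We can therefore choose $L_n\to\infty$, depending only on $g$ and $b$, such that $\kappa(L_n,2\delta_n)\to0$.

Let $F\in\mathbb F_{g,b}$ with constant $K$, and fix a sample path satisfying (4). For large $n$ we have $F\le F_n^+\le F+2\delta_n$ on $[-L_n,\infty)$. Right-continuity of $g$ gives $g(F_n^+(t))\to g(F(t))$ for every $t$. On $[0,\infty)$ we have $1-g(F_n^+)\le1-g(F)$. So for every $t_0>0$, the contribution of $[-t_0,\infty)$ to (1) converges by dominated convergence.

Now take $t_0\ge K$ with $F(-t_0)<1/C$. For large $n$ and $t_0\le t\le L_n$, the definition of $\omega$ gives

$$g(F_n^+(-t))\le Cg(F(-t))+g_C\big(b(t/K)+2\delta_n\big)+\omega(2\delta_n).$$

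Since $F_n^+(-t)=0$ for $t>L_n$, it follows that

$$\int_{t_0}^\infty g(F_n^+(-t))\,dt\le\int_{t_0}^\infty\big(Cg(F(-t))+g_C(b(t/K))\big)\,dt+K\kappa(L_n,2\delta_n).$$

The integral on the right is finite by (i) and because $F\in\mathbb F_g$. Letting $n\to\infty$ and then $t_0\to\infty$ proves (ii). $\square$

If $g$ is Hölder-$\beta$-continuous near $0$, then for large $C$ we have $g_C=0$ and $\omega(\delta)=O(\delta^\beta)$. In this case $L_n=\log n$ is admissible for $b\equiv1$, as claimed in Remark 2.7.

### 4.2 Proof of Theorem 2.3

Fix a random variable $Z$ with a $C^\infty$ density on $\mathbb R$ which is positive exactly on $(0,1)$. Let $s:(0,\infty)\to[0,1]$ be nonincreasing and left-continuous, with limit $0$ at infinity. Take $Y\ge0$ independent of $Z$ with $\mathbb P[Y\ge t]=s(t)$ for $t>0$, and let $F_s$ be the df of $-Y-Z$.

Then $F_s\in\mathbb S$, and $F_s\in\mathbb S_c$ if $s$ has bounded support. We have $s(t)\le F_s(-t)$ for $t>0$, and $F_s(-t)\le s(t-1)$ for $t>1$. Consequently

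$$\int_0^\infty g(s(t))\,dt\le\rho_g(F_s)\le1+\int_0^\infty g(s(t))\,dt.\tag{9}$$

If the integral is finite and $s\le b$, then $F_s\in\mathbb F_{g,b}$ with $K=2$.

We build $s$ piece by piece. After adding a piece, we wait until the estimate has responded to it, and then lower the piece by an amount too small to be detected at that sample size.

**Lemma 4.2** *Let $0=x_0<x_1<\dots\uparrow\infty$, let $n_1<n_2<\dots$ be positive integers, and let $0<\eta_k\le2^{-k}/n_k$. Let $h_k:(x_{k-1},x_k]\to(0,1)$ be nonincreasing and left-continuous, extended by $0$ elsewhere, and suppose that*

$$h_{k+1}\le\min\{\eta_k,\ (1-\eta_k)h_k(x_k)\},\qquad k\ge1.\tag{10}$$

*Define*

$$s_k:=\sum_{j<k}(1-\eta_j)h_j+h_k,\qquad s:=\sum_{j\ge1}(1-\eta_j)h_j.$$

*If $A_k$ is an event determined by $X_1,\dots,X_{n_k}$ with $\mathbb P_{F_{s_k}}[A_k]\ge1-2^{-k}$, then $\mathbb P_{F_s}$-almost surely $A_k$ occurs for all large $k$.*

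**Proof** By (10), the functions $s$ and $s_k$ are of the type considered above. Let $Y$ and $Y_k$ be the corresponding random variables. We have $\mathbb P[Y\ne Y\wedge x_k]=s(x_k+)\le\eta_k$. Further, the law of $Y\wedge x_k$ arises from that of $Y_k$ by replacing $Y_k$ with $Y_k\wedge x_{k-1}$ on an independent event of probability $\eta_k$. Hence $d_{TV}(F_s,F_{s_k})\le2\eta_k$, and

$$\mathbb P_{F_s}[A_k^c]\le2^{-k}+2n_k\eta_k\le3\cdot2^{-k}.$$

The Borel–Cantelli lemma finishes the proof. $\square$

Notice that $s_k$ depends neither on $n_k$ nor on $\eta_k$. We may thus choose $(x_k,h_k)$, then $n_k$, and then $\eta_k$, recursively in $k$.

Now assume (a) and (b) of Theorem 2.3. By (a), no $S_C$ is empty. Since $S_{C'}\subset S_C\cap(0,1/C']$ for $C'\ge C$, every $S_C$ accumulates at $0$. In particular $g>0$ on $(0,1]$, so by Lemma 4.1 there is no other accumulation point. Hence

$$\lambda_C(t):=\max\big(S_C\cap(0,b(t)]\big)$$

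is well defined. This function is nonincreasing and left-continuous, takes finitely many values on bounded intervals, and satisfies $g(\lambda_C(t))=g_C(b(t))$.

At stage $k$ choose $C_k\ge2^k(k+M)$. If $k\ge2$, choose it so large that also $1/C_k\le\min\{\eta_{k-1},(1-\eta_{k-1})h_{k-1}(x_{k-1})\}$. By (a) there is $x_k$ with

$$\int_{x_{k-1}}^{x_k}g(\lambda_{C_k}(t))\,dt=k+M,$$

and necessarily $x_k\ge x_{k-1}+1$. Let $h_k:=\lambda_{C_k}$ on $(x_{k-1},x_k]$. Then $\rho_g(F_{s_k})\ge k+M$ by (9). By (b) there is $n_k$, larger than its predecessors, such that $A_k:=\{T_{n_k}\ge k\}$ has probability at least $1-2^{-k}$ under $F_{s_k}$. Finally choose $\eta_k\in(0,2^{-k}/n_k]$ such that $(1-\eta_k)h_k$ takes no value in $D$. This excludes only countably many choices.

Since $h_k\le1/C_k$, condition (10) holds. Lemma 4.2 gives $T_{n_k}\to\infty$ almost surely under $F:=F_s$.

On $(x_{k-1},x_k]$ we have $h_k(t)\in S_{C_k}$, and therefore

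$$g(s(t))\le g(h_k(t)-)\le g(h_k(t))/C_k.$$

Thus $\int_0^\infty g(s(t))\,dt\le\sum_k(k+M)/C_k\le1$. Also $s\le b$. By (9), $F\in\mathbb F_{g,b}$ and $0\le\rho_g(F)\le2$.

It remains to check (U). Suppose that $F$ equals a constant $d\in(0,1)$ on a nonempty interval $(-t_2,-t_1)$. Since $Z$ has a positive density on $(0,1)$, the variable $Y$ has no mass in $(t_1-1,t_2)$. Hence $d=\mathbb P[Y\ge t_2]=s(t_2)$, which does not lie in $D$. $\square$

### 4.3 Proof of Theorem 2.6

We apply Lemma 4.2 with $x_k:=k(k!)^3$ and constant functions $h_k\equiv\alpha_k$. At stage $k$, choose $\alpha_k\in\{2^{-j}:j\ge1\}$ so small that $\alpha_k\le b(x_k)$ and (10) is respected. Then $F_{s_k}^\leftarrow(\alpha_k)\le-x_k$ and $F_{s_k}^\leftarrow(1/2)\le0$. By assumption there is $n_k$, larger than its predecessors, such that

$$A_k:=\big\{F_{n_k}^\leftarrow(\alpha_k)\le1-x_k,\ \ F_{n_k}^\leftarrow(1/2)\le1\big\}$$

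has probability at least $1-2^{-k}$ under $F_{s_k}$. Put $\eta_k:=2^{-k}/n_k$.

Once the recursion is complete, we define $g$. Let $c_k:=(k!)^{-3}$. Set $g(0):=0$, $g:=1$ on $[\alpha_1,1]$, and $g:=c_{k+1}$ on $[\alpha_{k+1},(1-\eta_k)\alpha_k]$ for $k\ge1$. Interpolate linearly on the remaining intervals. This is a continuous distortion function with $g(\alpha_k)=c_k$. We have $s\le b$ and

$$\int_0^\infty g(s(t))\,dt\le\sum_kx_kc_{k+1}=\sum_k\frac k{(k+1)^3}<\infty.$$

So $F:=F_s$ lies in $\mathbb F_{g,b}\cap\mathbb S$.

On $A_k$ we have $g(F_{n_k})\ge c_k$ on $[1-x_k,0)$ and $g(F_{n_k})=1$ on $[1,\infty)$. Hence $\rho_g(F_{n_k})\ge(x_k-1)c_k-1\ge k-2$ on $A_k$. Lemma 4.2 gives the claim. $\square$

### 4.4 Proof of Theorem 3.1 and of Theorem 3.2 (ii)

Both results follow from one lemma. Its hypothesis describes a gap of length $\ell$, inserted into the support at probability level $u$, and a small change of that level from $u$ to $\varphi(u)$.

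**Lemma 4.3** *Assume (5), and let $(a_n)$ be positive. Suppose that for every $\varepsilon\in(0,1)$ and all finite sets $E\subset D$ and $P\subset(0,1)\setminus D$, one can find an integer $n\ge1/\varepsilon$, a point $u\in(0,1)\setminus D$, a number $\ell\ge0$ and a function $\varphi\in C^1[0,1]$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(v)\ge v$, such that*

- *(a) $\|\varphi'-1\|_\infty\le\varepsilon$ and $n\int_0^1(\varphi'(v)-1)^2\,dv\le1/2$,*
- *(b) $\varphi(P\cup\{u\})\cap D=\emptyset$ and $\ell\le\varepsilon\,m(u)^{-1/\gamma}\operatorname{dist}(\{u,\varphi(u)\},E)$,*
- *(c) $\ell\,\big(g(\varphi(u))-g(u)\big)+\frac12\int_0^1\big(g(\varphi(v))-g(v)\big)\,dv\ge4a_n$.*

*Then for every estimate $(T_n)$ there is $F\in\mathbb G_{g,\gamma}$ satisfying (6).*

**Proof** For $w\in(0,1)$ let $J_w:=-\mathbb 1_{(0,w]}$ if $w\le1/2$, and $J_w:=\mathbb 1_{(w,1)}$ otherwise. A *configuration* is a pair $(R,\Phi)$ with the following properties:

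- $R(x)=x+\sum_j\ell_jJ_{w_j}(x)$ on $(0,1)$, where the sum is finite and $\ell_j\ge0$,
- $\Phi$ is a $C^1$ bijection of $[0,1]$ with $1/2\le\Phi'\le2$,
- none of the *levels* $\Phi(w_j)$ lies in $D$.

Let $F_{R,\Phi}$ be the df of $R(W)$, where $W$ has df $\Phi$. Its quantile function is $R\circ\Phi^{-1}$, and it has a density bounded by $2$. We shall use that

$$m(w)/2\le m(\Phi(w))\le2m(w).\tag{11}$$

*Step 1: small modifications.* Fix a configuration $(R,\Phi)$ and $\zeta>0$. We claim that the following holds for all sufficiently small $\varepsilon$. Let $u=\Phi(w)\in(0,1)$ and $0\le\ell\le\varepsilon m(u)^{-1/\gamma}$, and let $\varphi$ be a $C^1$ bijection of $[0,1]$ with $\|\varphi'-1\|_\infty\le\varepsilon$. Then $F_{R+\ell J_w,\,\varphi\circ\Phi}$ and $F_{R,\Phi}$ differ by at most $\zeta$, both in $d_{TV}$ and in the value of $\rho_g$.

We treat $w\le1/2$; the other case is symmetric. Then $u\le3/4$, so $u\le3m(u)$. Let $f$ be the density of $F_{R,\Phi}$. Adding $\ell J_w$ shifts the lowest part of the distribution, of mass $u$, to the left by $\ell$. In $d_{TV}$ this costs at most

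$$\min\big\{3m(u),\ \|f(\cdot+\ell)-f\|_{L^1}+2\ell\big\}.$$

Either $m(u)\le\varepsilon^{\gamma/2}$ or $\ell\le\sqrt\varepsilon$, so this bound tends to $0$ with $\varepsilon$, uniformly in $u$ and $\ell$. Replacing $\Phi$ by $\varphi\circ\Phi$ costs at most a further $\varepsilon$.

Let $Q:=R\circ\Phi^{-1}$, extended outside $(0,1)$ by its boundary values. By (1), the value of $\rho_g$ changes by at most

$$\int\big(Q(v+\varepsilon)-Q(v-\varepsilon)\big)\,dg(v)+\ell\,g(\varphi(u)).$$

The integral tends to $0$, because $Q$ is bounded and continuous $dg$-almost everywhere. Since $\varphi(u)\le6m(u)$, the last term is at most $6^{1/\gamma}I\varepsilon$ by (8). This proves the claim.

*Step 2: the recursion.* Choose finite sets $E_k\uparrow D$. Start with $R_0=\Phi_0=\mathrm{id}$ and $\zeta_1:=1/8$. Suppose that we are given $\zeta_k$ and a configuration $(R_{k-1},\Phi_{k-1})$ with set of levels $P_{k-1}$. Choose $\varepsilon_k\le\zeta_k$ according to Step 1 with $\zeta=\zeta_k$. The hypothesis, applied to $\varepsilon_k,E_k,P_{k-1}$, provides $n_k,u_k,\ell_k,\varphi_k$. Put

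$$w_k:=\Phi_{k-1}^{-1}(u_k),\qquad R_k:=R_{k-1}+\ell_kJ_{w_k}.$$

We will have $\zeta_{k+1}\le\zeta_k/2$, so $\sum_k\varepsilon_k\le1/4$. Hence any composition of distinct maps $\varphi_j$ has derivative in $[3/4,e^{1/4}]\subset[1/2,2]$. Together with (b), this shows that $(R_k,\Phi_{k-1})$ and $(R_k,\varphi_k\circ\Phi_{k-1})$ are both configurations.

Let $H_0$ and $H_1=\varphi_k\circ H_0$ be their df. The measure $dH_0^\leftarrow$ dominates the sum of half the Lebesgue measure and a point mass $\ell_k$ at $u_k$. By (c),

$$\rho_g(H_1)-\rho_g(H_0)=\int_{(0,1)}\big(g(\varphi_k(v))-g(v)\big)\,dH_0^\leftarrow(v)\ge4a_{n_k}.$$

The two laws are the images under $H_0^\leftarrow$ of the densities $1$ and $\varphi_k'$ on $(0,1)$. By the Cauchy–Schwarz inequality and (a), their $n_k$-fold products have total variation distance at most

$$\frac12\Big(\Big(1+\int_0^1(\varphi_k'-1)^2\Big)^{n_k}-1\Big)^{1/2}\le\frac12\big(e^{1/2}-1\big)^{1/2}<\frac12.$$

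The events $\{|T_{n_k}-\rho_g(H_i)|<2a_{n_k}\}$, $i=0,1$, are disjoint. So we can choose $\Phi_k\in\{\Phi_{k-1},\varphi_k\circ\Phi_{k-1}\}$ such that $F^{(k)}:=F_{R_k,\Phi_k}$ satisfies

$$\mathbb P_{F^{(k)}}\big[|T_{n_k}-\rho_g(F^{(k)})|\ge2a_{n_k}\big]\ge1/4.\tag{12}$$

Let $P_k:=\{\Phi_k(w_j):j\le k\}$, and set

$$\zeta_{k+1}:=\tfrac12\min\big\{\zeta_k,\ 1/(8n_k),\ a_{n_k},\ \tfrac12\operatorname{dist}(P_k,E_k)\big\}>0.$$

This completes the recursion, and it ensures that

$$\sum_{i>k}\zeta_i\le\min\big\{1/(8n_k),\ a_{n_k},\ \tfrac12\operatorname{dist}(P_k,E_k)\big\}.\tag{13}$$

*Step 3: the limit.* By the chain rule and (a), $\Phi_k$ converges in $C^1$ to a bijection $\Phi$ with $1/2\le\Phi'\le2$, and $\|\Phi-\Phi_k\|_\infty\le\sum_{i>k}\zeta_i$. Put $p_j:=\Phi(w_j)$. By (13),

$$|p_j-d|\ge\tfrac12|\Phi_k(w_j)-d|>0\qquad(j\le k,\ d\in E_k).\tag{14}$$

In particular, no $p_j$ lies in $D$.

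If $J_{w_j}(x)\ne0$, then $m(x)\le m(w_j)\le2m(u_j)$. Thus $\ell_j|J_{w_j}(x)|\le2^{1/\gamma}\zeta_j\,m(x)^{-1/\gamma}$. It follows that $R_k$ converges locally uniformly on $(0,1)$ to a function $R$.

Let $F$ be the df with quantile function $Q:=R\circ\Phi^{-1}$. It is Lipschitz continuous, because $Q(v)-Q(u)\ge(v-u)/2$ for $u<v$. By (11), $Q$ and all the functions $R_k\circ\Phi_k^{-1}$ are bounded in absolute value by a common multiple of $m^{-1/\gamma}$. Moreover, $R_k\circ\Phi_k^{-1}\to Q$ outside the $dg$-null set $\{p_1,p_2,\dots\}$. Hence $F^{(k)}\to F$ weakly, and $\rho_g(F^{(k)})\to\rho_g(F)$ by (5).

Step 1 and (13) now give

$$d_{TV}(F^{(k)},F)\le1/(8n_k),\qquad|\rho_g(F^{(k)})-\rho_g(F)|\le a_{n_k}.$$

Together with (12) and $n_k\ge1/\varepsilon_k\to\infty$, this proves (6).

It remains to verify the derivative condition. Fix $d\in D$. For all large $j$ we have $d\in E_j$. Since $\Phi_j(w_j)\in\{u_j,\varphi_j(u_j)\}$, condition (b) together with (14) and (11) gives, for these $j$,

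$$\frac{\ell_j}{|p_j-d|}\le2\zeta_j\,m(u_j)^{-1/\gamma}\le2\zeta_j\,\big(m(p_j)/4\big)^{-1/\gamma}.$$

Hence $\sum_j\ell_j/|p_j-d|$, taken over the $j$ with $m(p_j)\ge m(d)/2$, is finite. Consequently

$$\sum_{j:\,|p_j-d|\le y}\ell_j\le y\sum_{j:\,|p_j-d|\le y}\frac{\ell_j}{|p_j-d|}=o(y)\qquad(y\downarrow0).$$

So $Q$ is differentiable at $d$, with $Q'(d)=(\Phi^{-1})'(d)\in[1/2,2]$. As $F$ is continuous and $Q(F(t))\le t\le Q(F(t)+)$ for $t$ near $Q(d)$, we conclude that $F'(Q(d))=1/Q'(d)>0$. Thus $F\in\mathbb G_{g,\gamma}$. $\square$

We now verify the hypothesis of the lemma. Let $\chi(x):=\cos^2(\pi x/2)\mathbb 1_{[-1,1]}(x)$. For $h>0$ and $0<y\le m(u)$, the function

$$\varphi(v):=v+h\,\chi\big((v-u)/y\big)\tag{15}$$

satisfies $\varphi(u)=u+h$, $\|\varphi'-1\|_\infty\le2h/y$ and $\int_0^1(\varphi'-1)^2\le8h^2/y$. Let $\varepsilon,E,P$ be given.

*Proof of Theorem 3.1.* We take $\gamma=\infty$. Choose $d\in D\setminus E$ and $y>0$ such that $[d-2y,d+2y]$ lies in $(0,1)$ and avoids $E\cup P$. Put $\ell:=\varepsilon y$, and choose $n\ge1/\varepsilon$ with

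$$4a_n\le\ell\,\big(g(d)-g(d-)\big).$$

Finally choose points $u<d<u+h$, both outside $D$, with $h\le\varepsilon y/2$ and $16nh^2\le y$. The function (15) fixes every point of $P$, and $\operatorname{dist}(\{u,u+h\},E)\ge y$. So (a)–(c) hold. $\square$

*Proof of Theorem 3.2 (ii).* Here $a_n=n^{-r}$. As $D$ is finite, we may decrease $\varepsilon$ so that $\varepsilon<\tau(p)$ for all $p\in P$. Then (a) implies $\varphi(P)\cap D=\emptyset$.

First let $r>1/2$. Take $\ell=0$, any $u\in(0,1)\setminus D$, and $\varphi(v)=v+n^{-1/2}v(1-v)$. For large $n$, conditions (a) and (b) hold. By Fubini's theorem,

$$\int_0^1\big(g(\varphi(v))-g(v)\big)\,dv=\int\big(x-\varphi^{-1}(x)\big)\,dg(x)=n^{-1/2}\Big(\int x(1-x)\,dg(x)+o(1)\Big).$$

The last integral is positive, so (c) also holds for large $n$.

Now let $r^*(g,\gamma)<r\le1/2$, so that (7) fails. Choose a pair $(u_0,h_0)$ for which the quotient in (7) has a large value $\Lambda$. Write $m_0:=m(u_0)$ and $\tau_0:=\tau(u_0)$. The numerator in (7) is bounded, so $h_0^2/m_0\to0$ as $\Lambda\to\infty$.

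On $[u_0-h_0,u_0+h_0]$ we have $m_0/2\le m\le2m_0$ and $\tau\ge\tau_0/2$. Let $N:=\lceil2/\varepsilon\rceil$, and divide this interval into $2N$ intervals of length $h:=h_0/N$. One of them, say $[u,u+h]$, carries at least the fraction $1/(2N)$ of the increment of $g$. Use (15) with $y:=m_0/2$, and set

$$n:=\Big\lfloor\frac{m_0}{32h_0^2}\Big\rfloor,\qquad\ell:=\frac\varepsilon2\,\tau_0\,(2m_0)^{-1/\gamma}.$$

Then $\|\varphi'-1\|_\infty\le2/N\le\varepsilon$ and $n\int_0^1(\varphi'-1)^2\le16nh_0^2/m_0\le1/2$, which is (a). The bounds on $m$ and $\tau$ give (b). Finally,

$$\ell\,\big(g(u+h)-g(u)\big)\ge\frac{2^{-1/\gamma}\varepsilon}{4N}\,\Lambda\,(h_0^2/m_0)^r.$$

For large $\Lambda$ we have $n\ge1/\varepsilon$ and $n^{-r}\le(64h_0^2/m_0)^r$. So (c) holds once $\Lambda$ is large enough. $\square$

### 4.5 Proof of Theorem 3.2 (i)

Suppose that (7) holds for some $r\in(0,1/2]$. It suffices to show that the error is almost surely $O(n^{-r'})$ for every $r'<r$. Constants $K$ below may change from line to line, but do not depend on $n$.

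Let $G_n$ be the empirical df of the uniform variables $U_i:=F(X_i)$. Then $\hat F_n=G_n\circ F$ almost surely. Let $\nu$ be the image under $F$ of the Lebesgue measure on $\{0<F<1\}$. By (1),

$$|\rho_g(\hat F_n)-\rho_g(F)|\le\int_{(0,1)}|g(G_n(u))-g(u)|\,\nu(du).\tag{16}$$

The tail condition and the derivative condition on $F$ imply, for small $y>0$,

$$\nu\{m\ge y\}\le Ky^{-1/\gamma},\qquad\nu\{\tau\le y\}\le Ky.\tag{17}$$

Fix $q\in(0,1/2)$ and $p>1$, and put $\delta:=n^{-q}$. Almost surely, for all large $n$,

$$|G_n(u)-u|\le\delta\sqrt{m(u)}\quad\text{for all }u,\qquad\min_{i\le n}m(U_i)\ge n^{-p}.\tag{18}$$

The first bound follows from Theorem A.2. The second follows from $\sum_i\mathbb P[m(U_i)<i^{-p}]<\infty$.

On the set $B:=\{\tau\sqrt m\ge2\delta\}$, we may apply (7) with $h=\delta\sqrt{m(u)}$. The integrand in (16) is then at most $K\delta^{2r}m^{1/\gamma}/\tau$. On $B$ we have $m\ge4\delta^2$ and $\tau\ge2\delta$. So $B$ is covered by $O(\log n)$ dyadic shells around $0$, $1$ and the points of $D$, together with a fixed set on which $m$ and $\tau$ are bounded away from $0$. By (17), the $\nu$-integral of $m^{1/\gamma}/\tau$ over each of these sets is at most $K$. Thus $B$ contributes $O(\delta^{2r}\log n)$ to (16).

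Since $\max\{\tau,m\}$ is bounded away from $0$, the complement of $B$ lies in $\{\tau\le K\delta\}\cup\{m\le K\delta^2\}$. By (17), the first set contributes $O(\delta)$, which is $O(\delta^{2r})$. For the second set we treat $(0,K\delta^2]$; the part near $1$ is analogous.

For a small constant $c>0$ and all small $u$, condition (7) with $h=cu$ gives $g(u)-g((1-c)u)\le Ku^{r+1/\gamma}$. Summing over the points $(1-c)^ju$ yields $g(u)\le Ku^{r+1/\gamma}$. A dyadic decomposition and (17) then give

$$\int_{(0,K\delta^2]}g\,d\nu=O(\delta^{2r}).$$

By (18), $G_n(u)=O(\delta^2)$ on this interval, and $G_n(u)=0$ for $u<n^{-p}$. Using (17) once more,

$$\int_{(0,K\delta^2]}g(G_n(u))\,\nu(du)=O\big(\delta^{2r+2/\gamma}\,n^{p/\gamma}\big).$$

Altogether, (16) is $O\big(n^{-2qr}(\log n+n^{(p-2q)/\gamma})\big)$. Taking $q$ close to $1/2$ and $p$ close to $1$ completes the proof. $\square$

## A Bounds for the empirical distribution function

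The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart [13].

**Theorem A.1** *For every df $F$, every $n\ge1$ and every $\delta>0$,*

$$\mathbb P_F\big[\|\hat F_n-F\|_\infty>\delta\big]\le2e^{-2n\delta^2}.$$

The second is the case $\theta=1/2$ of [16, Theorem A.1], which is derived there from [1, Theorem 7.3].

**Theorem A.2** *Let $G_n$ be the empirical df of the first $n$ terms of an i.i.d. sequence which is uniform on $[0,1]$. For every $q\in[0,1/2)$, almost surely*

$$n^q\sup_{0<u<1}\frac{|G_n(u)-u|}{\sqrt{u(1-u)}}\longrightarrow0.$$
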